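# A Two-Rank Quantile Estimator for Parallel Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the sample quantiles of parallel simulation runs takes one number from each processor, but leaves a bias. Pooling the runs avoids this bias, but uses all detailed outputs. We ask how many order statistics each processor must report to recover the accuracy of pooling. The answer is two. For dependent runs, the usual sample quantile and one order statistic of random rank give an estimator asymptotically equivalent to the pooled one, for any number of processors. With one order statistic per run and many processors, the minimax variance is larger by the exact factor $2.607\ldots$, even if the ranks are chosen adaptively. The factor is $\pi/2$ when the outputs are known to be independent.

## 1 Introduction

Independent replications are the simplest way to spread a steady-state simulation over parallel processors. A deadline limits the run-length $L$, whereas the number of runs $R$ is limited only by the hardware. A steady-state quantile can then be estimated by averaging the $R$ sample quantiles, or by taking the sample quantile of all $N=RL$ outputs. Zhang, Wang and Xie [1] recommend the second, pooled, estimator. Building on [2], they derive its Bahadur representation under exponential $\phi$-mixing and $R=o(L)$.

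Averaging has the advantage that a processor returns only a sample quantile. Its weakness appears when processors are plentiful: even for independent and identically distributed (i.i.d.) outputs, $R=o(L)$ is in general necessary for it to match pooling [3]. We therefore ask how many sample quantiles, at levels specified before each run, are needed to match pooling for every $R$.

Several related results are available. For smooth losses and i.i.d. data, bias correction extends averaging to $R$ of order $L^2$ [4]. In low dimension, the randomized messages of [5] attain the pooled rate for all $R$, up to logarithmic factors. The sampling summaries of [6] apply to arbitrary data, but use about $\sqrt L$ values per processor at accuracy $N^{-1/2}$.

Observing one order statistic per run is a form of ranked set sampling. Optimal ranks for a quantile of i.i.d. data are found in [7, 8], and Neyman allocation of ranks is studied in [9, 10]. The designs of [7, 8] use the fact that the law of one order statistic determines the marginal distribution. This fails under unknown serial dependence.

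To our knowledge, the following contributions are new.

- We show that two order statistics per run reproduce the pooled estimator up to $o_P(N^{-1/2})$, with no relation between $R$ and $L$.
- We show that no common list of fewer than $L$ ranks identifies the quantile of a dependent sequence.
- We determine the exact cost of reporting one order statistic. With $\Phi$ the standard normal distribution function, the minimax variance ratio when $R/L^6\to\infty$ is
$$\kappa=\Big(\int_{-\infty}^{\infty}\sqrt{\Phi(z)\{1-\Phi(z)\}}\,dz\Big)^2=2.607\ldots$$

## 2 A two-rank quantile estimator for parallel simulation

Let $X_{ji}$, for $j\le R$ and $i\le L$, be the outputs of $R\ge2$ i.i.d. runs. Their marginal distribution function (CDF) is $F$, and the target is $\xi=F^{-1}(\alpha)$ for a fixed $\alpha\in(0,1)$. Run $j$ has empirical CDF $F_j$ and order statistics $X_{j,(k)}$. Put
$$k_0=\lceil L\alpha\rceil,\qquad A_j=X_{j,(k_0)},\qquad F_N=\frac1R\sum_jF_j .$$
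The pooled estimator is $\hat\xi^{(P)}=\inf\{x:F_N(x)\ge\alpha\}$.

Before the simulation, draw i.i.d. ranks $K_j\in\{1,\dots,L\}$ with probabilities $p_k$ proportional to $\{L+(k-k_0)^2\}^{-1}$. The normalizing sum lies between $1/(2\sqrt L)$ and $5/\sqrt L$, so
$$\frac{\sqrt L}{5\{L+(k-k_0)^2\}}\le p_k\le\frac{2\sqrt L}{L+(k-k_0)^2}.\tag{1}$$
Processor $j$ reports only $A_j$ and $B_j=X_{j,(K_j)}$.

Call $(B_j-A_j)/(K_j-k_0)$ the *slope* of run $j$, with value zero if $K_j=k_0$. Let $s_j$ be the lower median of the slopes of the runs whose index has the opposite parity to $j$. We predict the order statistics of run $j$ by $\hat X_{jk}=A_j+s_j(k-k_0)$, and use $B_j$ to correct the prediction:
$$G_j(x)=\frac1L\sum_{k=1}^L\mathbb I(\hat X_{jk}\le x)+\frac{\mathbb I(B_j\le x)-\mathbb I(\hat X_{jK_j}\le x)}{Lp_{K_j}}.\tag{2}$$
This is the difference estimator of survey sampling [11], applied to the ranks of a run. Its mean over $K_j$ is exactly $F_j(x)$, however poor the prediction.

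The average $G=R^{-1}\sum_jG_j$ need not be monotone, so we invert it by rearrangement [12]. With $A_-=\min_jA_j$ and $A_+=\max_jA_j$, the *two-rank estimator* is
$$\hat\xi^{(2)}=A_-+\int_{A_-}^{A_+}\mathbb I\{G(x)<\alpha\}\,dx.\tag{3}$$
It needs no knowledge of the output process. We study it under the following assumptions.

**Assumption 2.1.** Each run is a segment of a stationary sequence with $1+2\sum_{n\ge1}\phi(n)\le b$. Here $\phi(n)$ is the supremum of $|P(E_2\mid E_1)-P(E_2)|$ over events $E_1$ determined by times up to $0$ and $E_2$ determined by times from $n$ on.

**Assumption 2.2.** For some $f\in[f_0,f_1]\subset(0,\infty)$, we have $|F(\xi+t)-\alpha-ft|\le|t|\,\omega(|t|)$, where $\omega(t)\to0$ as $t\downarrow0$.

**Assumption 2.3.** With $v_L^2=L\operatorname{Var}F_1(\xi)$, we have $v_L^2/f^2\to\sigma^2$.

The process may change with $L$, provided that $b,f_0,f_1,\omega$ stay fixed. Our conclusions are therefore uniform over such processes. For a fixed process, Assumption 2.2 only requires $F'(\xi)>0$, and Assumption 2.3 is automatic. These conditions are weaker than those of [1].

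We write $c,C$ for positive constants independent of $L$ and $R$. We fix $t_0>0$ with $\omega\le f_0/2$ on $(0,t_0]$, so that
$$f|t|/2\le|F(\xi+t)-\alpha|\le2f|t|\qquad(|t|\le t_0).\tag{4}$$

## 3 The asymptotic representation of the two-rank estimator

The order statistics near rank $k_0$ lie almost on a line, so the correction in (2) is usually zero. Theorem 1 shows that it removes the bias at no first-order cost in variance. The lemmas are in the Appendix.

**Theorem 1.** *Under Assumptions 2.1 and 2.2, let $L\to\infty$ with $R=R(L)\ge2$ arbitrary. Then*
$$\hat\xi^{(2)}-\hat\xi^{(P)}=o_P(N^{-1/2}),\qquad \hat\xi^{(P)}-\xi=\frac{\alpha-F_N(\xi)}f+o_P(N^{-1/2}).\tag{5}$$
*If Assumption 2.3 also holds, then $\sqrt N(\hat\xi^{(2)}-\xi)\Rightarrow\mathcal N(0,\sigma^2)$.*

*Proof.* We begin with the pooled estimator, following the method of [13]. Put $W=\sqrt N\{F_N(\xi)-\alpha\}$ and
$$r(z)=\sqrt N\{F_N(\xi+z/\sqrt N)-\alpha\}-W-fz.$$
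By Lemma 1(a) and Assumption 2.2, $W$ is tight and $Er(z)^2\to0$ uniformly on bounded sets. Since $F_N$ is monotone, $\sup_{|z|\le M}|r(z)|\to0$ in probability for each $M$. Now $\sqrt N(\hat\xi^{(P)}-\xi)\le z$ exactly when $W+fz+r(z)\ge0$. This proves the second part of (5).

All $F_j$ are below $\alpha$ to the left of $A_-$, and at least $\alpha$ from $A_+$ on. Hence replacing $G$ by $F_N$ in (3) gives $\hat\xi^{(P)}$. With $\Delta=G-F_N$, it follows that $|\hat\xi^{(2)}-\hat\xi^{(P)}|$ is at most the length of
$$\mathcal D=\{x\in[A_-,A_+]:|F_N(x)-\alpha|\le|\Delta(x)|\}.$$

Take the interval $S_L$ and the function $m_L$ from Lemma 2. Let $\mathcal E$ be the event that both median slopes lie in $S_L$. A median falls outside $S_L$ only if at least half of the slopes in its class do, so $P(\mathcal E)\to1$ by Markov's inequality. Given one parity class, the terms $G_j-F_j$ of the other class are independent and centered. Therefore
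$$E\big[\Delta(\xi+y/\sqrt L)^2\,\mathbb I_{\mathcal E}\big]\le2m_L(y)/N.\tag{6}$$
We bound the length of $\mathcal D$ in three ranges.

*Far range.* Fix a large $M$. Let $Y=M\sqrt{\log R}$ if $R<L^{3/2}$, and $Y=M$ otherwise. For large $L$ we have $Y\le t_0\sqrt L$. We claim that
$$P\big(\mathcal D\not\subset[\xi-Y/\sqrt L,\ \xi+Y/\sqrt L]\big)\le C/M.\tag{7}$$
If $R<L^{3/2}$, Lemma 1(c) shows that all $A_j$ lie in this interval, except with probability at most $4R^{1-cM^2}\le C/M$.

Suppose $R\ge L^{3/2}$. Apply Chebyshev's inequality and (4) at the two endpoints, and use monotonicity. Except with probability $C/M^2$, this gives $|F_N-\alpha|\ge fM/(4\sqrt L)$ everywhere outside the interval. Lemma 3 gives $E\sup|\Delta|\le C/\sqrt L$, so (7) follows from Markov's inequality.

*Middle range.* Let $M'/\sqrt N<|t|\le Y/\sqrt L$. If $x=\xi+t\in\mathcal D$, then $|F_N(x)-F(x)|+|\Delta(x)|\ge f|t|/2$. By (6) and Lemmas 1(a) and 2,
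$$P(\xi+t\in\mathcal D,\ \mathcal E)\le\frac{C(1+\sqrt L|t|)^3}{Nt^2}.$$
Integrating over $t$, the expected length of this part of $\mathcal D$ on $\mathcal E$ is at most
$$CN^{-1/2}\big(1/M'+Y^2/\sqrt R\big).$$
The range is empty unless $Y\sqrt R>M'$, and $Y^2\le2M^2\log R$. For fixed $M$, the expected length multiplied by $\sqrt N$ thus tends to zero as $M'\to\infty$, uniformly in large $L$.

*Near range.* If $x=\xi+z/\sqrt N\in\mathcal D$, then $|W+fz|\le|r(z)|+\sqrt N|\Delta(x)|$. For any $\delta>0$, the set of such $z\in[-M',M']$ has length at most
$$\frac{2\delta}f+\frac1{\delta^2}\int_{-M'}^{M'}\big\{|r(z)|+\sqrt N|\Delta(\xi+z/\sqrt N)|\big\}^2dz.$$
The expectation of the integral on $\mathcal E$ tends to zero by (6) and Lemma 2, because $y=z/\sqrt R$ is bounded.

Letting $L\to\infty$, then $\delta\to0$, then $M'\to\infty$, and finally $M\to\infty$ proves the first part of (5).

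For normality, pass to a subsequence on which $v_L\to v$. By Lemma 1(b,d), each $Z_j=\sqrt L\{F_j(\xi)-\alpha\}$ can be coupled with $Z_j'\sim\mathcal N(0,v^2)$, independently over $j$, so that $E(Z_j-Z_j')^2\to0$. The variable $W-R^{-1/2}\sum_jZ_j'$ has this same second moment. Hence $W\Rightarrow\mathcal N(0,v^2)$. ∎

The estimator also works for short runs. If $L$ is fixed and $R\to\infty$, then $\sup|F_N-F|=O_P(R^{-1/2})$, and Lemma 3 gives the same order for $\sup|\Delta|$. By (4), both $\hat\xi^{(P)}$ and $\mathcal D$ lie within $O_P(R^{-1/2})$ of $\xi$. Thus $\hat\xi^{(2)}$ is $\sqrt R$-consistent without any mixing condition.

## 4 The cost of fixed ranks and of a single rank

The design above varies the second rank across processors and uses two values per run. We show that both features are needed. In this section, $U_1,\dots,U_L$ are i.i.d. uniform on $[0,1]$.

**Theorem 2.** *Let $L\ge2$ and fix any rank $k$. There are two stationary sequences, with exponentially decaying $\phi(n)$ and positive Lipschitz densities on $[0,1]$, that have different $\alpha$-quantiles and the same joint law of $(X_{1,(l)})_{l\ne k}$.*

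*Proof.* Put $U_{(0)}=0$, $U_{(L+1)}=1$ and
$$\psi=\tfrac12\{U_{(k-1)}+U_{(k+1)}\}-U_{(k)}.$$
For small $\theta\ge0$, Lemma 4 gives a stationary sequence whose runs have density $1+\theta\psi$. Given the other order statistics, $U_{(k)}$ is uniform between its neighbors, so $\psi$ has conditional mean zero. The joint law of the other order statistics is therefore free of $\theta$, and
$$F_\theta(\alpha)-\alpha=\frac\theta L\,E\big[\psi\,\mathbb I(U_{(k)}\le\alpha)\big].$$
Given neighbors $u<u'$, the conditional expectation on the right is $(\alpha-u)(u'-\alpha)/\{2(u'-u)\}$ if $u<\alpha<u'$, and zero otherwise. Hence $F_\theta(\alpha)>\alpha$ for $\theta>0$. ∎

A *one-rank procedure* requests one order statistic from each processor in turn, and returns any function $\hat\xi$ of the ranks and answers. Each rank may depend on earlier answers and on independent randomization.

For $0<\varepsilon<1/2$, let $\mathcal P_\varepsilon$ contain the stationary sequences on $[0,1]$ with an $\varepsilon$-Lipschitz density, exponentially decaying $\phi(n)$, and $\sum_n\phi(n)\le\varepsilon$. Let $\mathcal P_\varepsilon^0$ be its i.i.d. members. On these classes, $v_L^2/f^2=\alpha(1-\alpha)+O(\varepsilon)$. Define
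$$\mathcal R_M(\mathcal P)=\inf\ \sup_{P\in\mathcal P}E_P\min\Big\{\frac{N(\hat\xi-\xi)^2}{\alpha(1-\alpha)},\,M\Big\},$$
with the infimum over one-rank procedures. The truncation prevents rare large errors from driving the bounds. By Theorem 1, the corresponding worst-case risk of $\hat\xi^{(2)}$ is asymptotically at most $1+O(\varepsilon)$.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$ and let $L\to\infty$.*

*(a) If $R/L\to\infty$, then $\lim_{M\to\infty}\liminf_L\mathcal R_M(\mathcal P^0_\varepsilon)\ge\pi/2$.*

*(b) If $R/L^6\to\infty$, then $\lim_{M\to\infty}\liminf_L\mathcal R_M(\mathcal P_\varepsilon)\ge\kappa$.*

*Proof.* We construct perturbations for which every rank obeys the same information bound. A similar device is used for adaptive experiments in [14]. Put $w=\sqrt{\alpha(1-\alpha)/L}$ and $Y_i=(U_i-\alpha)/w$. Let $\beta_k$ be the density of $Y_{(k)}$, let $\gamma=\Phi'$, and define
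$$I_k(g)=\int\frac{\{(\beta_kg)'\}^2}{\beta_k},\qquad J_z(g)=\int\{g(y)^2+g'(y)^2\}\gamma(y-z)\,dy.$$

*Reduction.* Suppose that, for every $\tau>0$ and all large $L$, the class contains a family $\{P_\theta:|\theta|\le\tau/\sqrt R\}$ with the following two properties, uniformly in $\theta$ and the rank:

- the quantile is $\xi_\theta=\alpha+w\theta\{h+o(1)\}$, where $h>0$;
- each order statistic has Fisher information at most $J+o(1)$ about $\theta$.

The scores of successive answers are martingale differences. Hence any procedure collects information $I(\theta)\le R\{J+o(1)\}$.

We use the van Trees inequality [15]. For densities smooth in $\theta$ with centered scores, and an absolutely continuous prior density $\lambda$ vanishing at the endpoints, it states that
$$\int E_\theta(\hat\theta-\theta)^2\lambda(\theta)\,d\theta\ge\Big(\int I\lambda+\int\frac{\lambda'^2}\lambda\Big)^{-1}.$$
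Take $\lambda\propto\cos^2\{\pi\sqrt R\,\theta/(2\tau)\}$, for which the last integral is $\pi^2R/\tau^2$. Take $\hat\theta=(\hat\xi-\alpha)/(wh)$, clipped to the parameter interval. Then
$$\frac{\sqrt N|\hat\xi-\xi_\theta|}{\sqrt{\alpha(1-\alpha)}}\ge h\sqrt R|\hat\theta-\theta|-o(1),\qquad \sqrt R|\hat\theta-\theta|\le2\tau.$$
Thus $\liminf\mathcal R_M\ge h^2/(J+\pi^2/\tau^2)$ for $M\ge4\tau^2h^2$. Letting $\tau\to\infty$ gives the lower bound $h^2/J$.

*Extremal functions.* Put $d(z)=\sqrt{\Phi(z)\{1-\Phi(z)\}}$ and
$$\Gamma(t,z)=\frac{\Phi(\min\{t,-z\})\,[1-\Phi(\max\{t,-z\})]}{\gamma(t)\,d(z)}.$$
Then $\partial_t(\gamma\Gamma)/\gamma=\{\mathbb I(t\le-z)-\Phi(-z)\}/d(z)$ almost everywhere. Integration by parts gives
$$\int\{\Gamma^2+(\partial_t\Gamma)^2\}\gamma\,dt=\int\frac{\{\partial_t(\gamma\Gamma)\}^2}\gamma\,dt=1,\qquad\Gamma(-z,z)\gamma(z)=d(z).\tag{8}$$

*Part (a).* For a smooth compactly supported $g$, let the outputs be $U_i+\theta wg(Y_i)$. They are i.i.d., and their density has Lipschitz constant $O(|\theta|/w)=O(\sqrt{L/R})\to0$. Also $h=g(0)$.

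The rescaled $k$-th order statistic is $Y_{(k)}+\theta g(Y_{(k)})$. By a change of variables, its score is $-(\beta_kg_\theta)'/\beta_k$ evaluated at $Y_{(k)}$, where $g_\theta=g/(1+\theta g')$. Its information is therefore $I_k(g_\theta)$. Lemma 5, applied along subsequences, allows $J=\sup_zJ_z(g)$.

Now consider
$$g_*(y)=\Gamma(y,0)=\int_0^\infty e^{-|y|u-u^2/2}\,du.$$
The function $g_*^2+g_*'^2$ is even and decreases in $|y|$, so its convolution with $\gamma$ is largest at zero. By (8), $\sup_zJ_z(g_*)=1$, while $g_*(0)^2=\pi/2$. Both $g_*$ and $g_*'$ are square integrable. We may therefore approximate $g_*$ by smooth compactly supported $g$ in the Sobolev space $H^1(\mathbb R)$. This norm controls $g(0)$ and all $J_z(g)$, which proves (a).

*Part (b).* We now let the displacement of an output depend on the sample quantile of its own run. Let $V(y,t)$ be smooth and compactly supported, with partial derivatives $V_1,V_2$. Put $Y_*=Y_{(k_0)}$ and
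$$\psi=\sum_{i=1}^LV_1(Y_i,Y_*)+V_2(Y_*,Y_*).$$
On the simplex of ordered values, $\psi$ is the divergence of the vector field with components $V(y_k,y_{k_0})$. This field is tangent to the faces $y_k=y_{k+1}$. For large $L$, its normal component also vanishes on the two outer faces. The divergence theorem gives, for smooth $\chi$,
$$E[\psi\,\chi(Y_{(k)})]=-E[\chi'(Y_{(k)})V(Y_{(k)},Y_*)].\tag{9}$$
In particular, $E\psi=0$.

As a function of the $U_i$, $\psi$ is symmetric, bounded by $CL$, and $CL^{3/2}$-Lipschitz in each coordinate. Lemma 4 gives a stationary law $P_\theta$ whose runs have density $1-\theta\psi$, with
$$\sum_n\phi(n)=O(L^3/\sqrt R)\to0.$$
Its marginal density has Lipschitz constant $O(L^{3/2}/\sqrt R)$. Hence $P_\theta\in\mathcal P_\varepsilon$ for large $L$.

To find the information, put $g_k(y)=E[V(y,Y_*)\mid Y_{(k)}=y]$. By (9), the rescaled $k$-th order statistic has density $\beta_k-\theta(\beta_kg_k)'$. Its ratio to $\beta_k$ is $1+O(|\theta|L)$, so the information is $\{1+o(1)\}I_k(g_k)$.

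If $k>k_0$, then $U_{(k_0)}=TU_{(k)}$ with $T\sim\mathrm{Beta}(k_0,k-k_0)$. If $k<k_0$, then $1-U_{(k_0)}=T(1-U_{(k)})$ with $T\sim\mathrm{Beta}(L+1-k_0,k_0-k)$. In both cases $T$ is independent of $U_{(k)}$. We obtain
$$g_k(y)=EV(y,Ty-\zeta),$$
where $\zeta=\alpha(1-T)/w$ in the first case and $\zeta=-(1-\alpha)(1-T)/w$ in the second. For $k=k_0$, take $T=1$ and $\zeta=0$.

The functions $g_k$ and $g_k'$ are thus uniformly bounded, with a common bounded support. If $(k/L-\alpha)/w\to z$, then $E\zeta\to z$ and $\operatorname{Var}T=O(L^{-3/2})=o(w^2)$. Hence $(T,\zeta)\to(1,z)$ in probability, and $g_k(y)\to V(y,y-z)$ uniformly, together with its derivative. Lemma 5 allows
$$J=\sup_zJ_z\big(y\mapsto V(y,y-z)\big).$$

To find the quantile, sum (9) over $k$ and use symmetry. This yields
$$F_\theta(\alpha+wy)=\alpha+wy-\theta w\,E[V(y,Y_*)\mid Y_1=y].$$
Given $Y_1=y$, the variable $Y_*$ lies between order statistics $k_0-1$ and $k_0$ of the other $L-1$ values. Both are asymptotically standard normal. The conditional expectation therefore tends to $\int V(y,t)\gamma(t)\,dt$ uniformly in $y$. Solving $F_\theta=\alpha$ gives $h=\int V(0,t)\gamma(t)\,dt$.

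By (8), the choice $V(y,t)=\Gamma(t,y-t)$ would give $J=1$ and $h=\int d=\sqrt\kappa$. We make it admissible in three steps.

1. Multiply $\Gamma$ by a wide smooth cutoff in $z$ with values in $[0,1]$. This does not increase $J$.
2. Multiply by a wide smooth cutoff in $t$. This changes $J$ arbitrarily little, since $\Gamma$ and $\partial_t\Gamma$ are bounded for bounded $z$.
3. Mollify. This averages small translates of a compactly supported function, so by convexity it increases $J$ by a factor arbitrarily close to one.

Since $\Gamma$ is continuous, $h$ can be kept arbitrarily close to $\sqrt\kappa$ throughout. This proves (b). ∎

Both bounds are attained by ranked set designs. For dependent outputs we use Neyman allocation [9, 10], and for independent outputs the fixed-rank method of [7, 8]. We verify their behavior in the joint limit.

**Theorem 4.** *Under Assumptions 2.1–2.3, let $L\to\infty$. If $R/L^6\to\infty$, there is a one-rank procedure, not depending on the process, with $\sqrt N(\hat\xi-\xi)\Rightarrow\mathcal N(0,\kappa\sigma^2)$. For i.i.d. outputs and $R\to\infty$, there is one with limit $\mathcal N(0,\pi\sigma^2/2)$.*

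*Proof.* Pass to a subsequence on which $v_L\to v$ and $f$ converges. Let $F_{(k)}$ be the CDF of $X_{1,(k)}$. Since $F=L^{-1}\sum_kF_{(k)}$,
$$|F_{(k)}(x)-F_{(k)}(\xi)|\le L|F(x)-\alpha|.\tag{10}$$
Put $d_k(x)=\sqrt{F_{(k)}(x)\{1-F_{(k)}(x)\}}$ and $D=\sum_kd_k(\xi)$. We have $F_{(k)}(\xi)=P\{LF_1(\xi)\ge k\}$. Lemma 1(b,d) and dominated convergence thus give $D/\sqrt L\to v\sqrt\kappa$.

In a pilot stage, request each rank from $L^5$ processors. By the Dvoretzky–Kiefer–Wolfowitz inequality, all $L$ empirical CDFs are uniformly within $L^{-5/2}\log L$ of their targets, with probability tending to one. Evaluate them at the $\alpha$-quantile of their average. By (4) and (10), this estimates every $F_{(k)}(\xi)$ within $CL^{-3/2}\log L$. The resulting estimates $\hat d_k$ satisfy $|\hat d_k-d_k(\xi)|\le\eta:=L^{-2/3}$ for large $L$. We condition on such a pilot.

Next request rank $k$ from
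$$n_k=\Big\lfloor(R-L^6)\frac{\hat d_k+2\eta}{\sum_l(\hat d_l+2\eta)}\Big\rfloor$$
new processors. Let $H$ be the average of the $L$ new empirical CDFs, and let $\hat\xi$ be its $\alpha$-quantile. Then $EH=F$ and $n_k\ge cR\eta/\sqrt L$.

At $x=\xi+z/\sqrt N$, (10) gives $|d_k(x)-d_k(\xi)|\le\eta$. Using the Cauchy–Schwarz inequality on the left,
$$\frac{\{\sum_kd_k(x)\}^2}L\le N\operatorname{Var}H(x)=\frac RL\sum_k\frac{d_k(x)^2}{n_k}\le\{1+o(1)\}\frac{\{\sum_k(\hat d_k+2\eta)\}^2}L.$$
Both ends tend to $\kappa v^2$, because $L\eta=o(\sqrt L)$. The independent summands of $\sqrt NH(x)$ are bounded by $C/(\eta\sqrt R)\to0$. Lindeberg's theorem, applied to $P(\hat\xi\le x)=P\{H(x)\ge\alpha\}$, proves the first claim.

For i.i.d. outputs, $P(A_j\le x)=\Psi(F(x))$, where $\Psi$ is the $\mathrm{Beta}(k_0,L+1-k_0)$ CDF. Take the sample $\Psi(\alpha)$-quantile of the $A_j$. By Stirling's formula, $\Psi(\alpha)\to1/2$ and $w\Psi'(\alpha+o(w))\to\gamma(0)$. The binomial central limit theorem gives the variance $\sigma^2/\{4\gamma(0)^2\}=\pi\sigma^2/2$. ∎

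Applying Theorem 4 along worst-case sequences gives upper bounds $\pi/2+O(\varepsilon)$ and $\kappa+O(\varepsilon)$ for the risks in Theorem 3. Both constants are therefore exact as $\varepsilon\downarrow0$. Allowing for arbitrarily weak dependence raises the cost of a single order statistic from $1.571$ to $2.607$, and a second order statistic removes the cost altogether.

## 5 Discussion

Two sample quantiles per run suffice to match pooling for every number of processors, and one does not. The second is not even needed from every processor. Suppose it is requested independently with a fixed probability $q>0$, the correction in (2) is divided by $q$, and the medians use the available slopes. The second-moment bounds in the proofs of Lemmas 2 and 3 are multiplied by $1/q$, so Theorem 1 still holds when $R\to\infty$.

Several questions remain. The exponent $6$ comes from simple bounds and is probably not optimal. For $R$ between $L$ and $L^6$, we prove that one rank is insufficient but do not find its exact cost under dependence. Our lower bounds concern requested order statistics, and do not cover messages that encode other features of a run. Finally, the results are asymptotic and, like those of [1], assume that each run starts in steady state.

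## Appendix A Supporting lemmas

The first lemma collects standard facts in the uniform form that we need.

**Lemma 1.** *Under Assumptions 2.1 and 2.2:*

*(a) $\operatorname{Var}\sum_{i\in\mathcal I}\mathbb I(X_{1i}\in Q)\le b|\mathcal I|\,P(X_{11}\in Q)$ for every index set $\mathcal I$ and interval $Q$.*

*(b) $P\{\sqrt L|F_1(x)-F(x)|\ge y\}\le2e^{-y^2/(2b^2)}$ for all $x$ and $y\ge0$.*

*(c) $P(\sqrt L|A_1-\xi|>y)\le4e^{-cy^2}$ for $0\le y\le t_0\sqrt L$.*

*(d) If $v_L\to v$, then $\sqrt L\{F_1(\xi)-\alpha\}\Rightarrow\mathcal N(0,v^2)$.*

*Proof.* The covariance at lag $n$ in (a) is at most $P(X_{11}\in Q)\phi(n)$ in absolute value. For (b), the Doob martingale of $LF_1(x)$ has increments bounded by $1+2\sum\phi(n)\le b$, and Azuma's inequality applies. Part (c) follows from (b) at $x=\xi\pm y/\sqrt L$ and (4).

For (d), use blocks of length $\lfloor L^{3/4}\rfloor$ separated by gaps of length $\lfloor L^{1/2}\rfloor$. The $O(L^{3/4})$ omitted terms are negligible by (a). Since $\phi(n)\le b/n$, the joint law of the blocks is within $O(L^{-1/4})$ of the product law in total variation. Part (b) gives Lyapunov's condition, so every subsequential limit is centered normal. It also gives uniform integrability of the squares, which identifies the variance. ∎

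**Lemma 2.** *Under Assumptions 2.1 and 2.2, there is $\eta_L\to0$ such that the slope of a run lies in $S_L=\{s:|Lfs-1|\le\eta_L\}$ with probability tending to one. Let $G_1^s$ be (2) with a fixed number $s$ in place of $s_1$, and put*
$$m_L(y)=\sup_{s\in S_L}L\,E\big[\{(G_1^s-F_1)(\xi+y/\sqrt L)\}^2\big].$$
*Then $m_L\to0$ uniformly on bounded sets. For large $L$, also $m_L(y)\le C(1+|y|)^3$ whenever $|y|\le t_0\sqrt L$.*

*Proof.* Put $Z(y)=\sqrt L\{F_1(\xi+y/\sqrt L)-\alpha\}$. By Lemma 1(a), $Z(0)$ is tight and $Z(y)-Z(0)-fy\to0$ in probability. Monotonicity makes this convergence uniform on bounded sets. Since $X_{1,(k)}\le\xi+y/\sqrt L$ exactly when $Z(y)\ge(k-L\alpha)/\sqrt L$, for each $M$ we get
$$\max_{|k-k_0|\le M\sqrt L}\Big|f\sqrt L(X_{1,(k)}-\xi)+Z(0)-\frac{k-k_0}{\sqrt L}\Big|\to0\quad\text{in probability}.\tag{11}$$
By (1), $|K_1-k_0|/\sqrt L\in[1/M,M]$ with probability at least $1-C/M-o(1)$. Hence $Lf$ times the slope tends to one in probability, which gives $\eta_L$.

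Let $x=\xi+y/\sqrt L$, and define
$$n=LF_1(x),\qquad\hat n=\#\{1\le k\le L:A_1+s(k-k_0)\le x\}.$$
Put $a=(n-k_0)/\sqrt L$ and $\hat a=(\hat n-k_0)/\sqrt L$. The true and predicted indicators differ exactly for $\min(n,\hat n)<k\le\max(n,\hat n)$. Given the outputs, $G_1^s(x)$ has mean $F_1(x)$, and its variance is at most the sum of $1/(L^2p_k)$ over these $k$. By (1),
$$L\operatorname{Var}\{G_1^s(x)\mid\text{outputs}\}\le5|a-\hat a|(1+a^2+\hat a^2).\tag{12}$$

We have $a=Z(y)+O(L^{-1/2})$. Also, $\hat n-k_0$ is $\lfloor(x-A_1)/s\rfloor$ clipped to $[-k_0,L-k_0]$. By (11) with $k=k_0$, it follows that $\hat a=Z(0)+fy+o_P(1)$. Thus $a-\hat a\to0$ in probability, uniformly for bounded $y$ and $s\in S_L$.

Put $\Lambda=\sqrt L\min(|A_1-\xi|,t_0)$. Once $\eta_L\le1/2$,
$$|\hat a|\le\min\big\{\sqrt L,\ 1+2f(|y|+\sqrt L|A_1-\xi|)\big\}\le C(1+|y|+\Lambda).$$
By (4) and Lemma 1(b,c), every moment of $(|a|+|\hat a|)/(1+|y|)$ is bounded uniformly for $|y|\le t_0\sqrt L$. Taking expectations in (12) gives the cubic bound, and uniform integrability gives $m_L\to0$. ∎

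**Lemma 3.** *For any law of the outputs, $E\sup_x|G(x)-F_N(x)|\le CL^{1/4}/\sqrt R$.*

*Proof.* Fix one parity class, and condition on all outputs and on the ranks of the other class. Put $\nu_j=1/(Lp_{K_j})$. The sum of $G_j-F_j$ over the fixed class is the difference of two processes of the form
$$\sum_j\big\{\nu_j\mathbb I(T_j\le x)-E[\nu_j\mathbb I(T_j\le x)]\big\},$$
with $T_j=B_j$ in one and $T_j=\hat X_{jK_j}$ in the other. In each, the pairs $(\nu_j,T_j)$ are independent. Symmetrize with random signs, order the terms by $T_j$, and apply Doob's $L^2$ inequality. This bounds each expected supremum by $4(\sum_jE\nu_j^2)^{1/2}$. By (1), $E\nu_j^2=\sum_k1/(L^2p_k)\le10\sqrt L$. Adding the four bounds and dividing by $R$ completes the proof. ∎

**Lemma 4.** *Let $L\ge2$, and let $\psi$ be a symmetric function on $[0,1]^L$ with integral zero and $\rho:=2L\|\psi\|_\infty\le1/2$. There is a stationary sequence in which $L$ consecutive terms have density $1+\psi$, and for which $\phi(n)\le\rho^{\lceil n/L\rceil}$. In particular, $\sum_n\phi(n)\le4L^2\|\psi\|_\infty$.*

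*Proof.* Put $\bar\psi=\int\psi\,dx_L$. Consider the Markov chain of order $L-1$ with transition density $(1+\psi)/(1+\bar\psi)$. By symmetry, the first and last $L-1$ coordinates under $1+\psi$ both have density $1+\bar\psi$. This density is therefore invariant.

The transition density is at least $1-2\|\psi\|_\infty$. Two copies with different pasts can thus be given the same uniform value with this probability, independently at each step, and can be kept together once their states agree. Divide the future into blocks of $L$ steps. If a block consists entirely of common draws, the copies agree from the start of that block onward. Each block fails with probability at most $\rho$, and $\lceil n/L\rceil$ blocks start by time $n$. ∎

**Lemma 5.** *Use the notation of the proof of Theorem 3. Let $k=k(L)$ and $z_L=(k/L-\alpha)/w$. Let $g_L$ be continuously differentiable functions with a common bounded support, with $g_L$ and $g_L'$ uniformly bounded. If $|z_L|\to\infty$, then $I_k(g_L)\to0$. If $z_L\to z$, and $g_L\to g$ and $g_L'\to g'$ uniformly, then $I_k(g_L)\to J_z(g)$.*

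*Proof.* For large $L$, expanding the square and integrating by parts gives
$$I_k(g_L)=E\big[g_L'(Y_{(k)})^2+\ell_k(Y_{(k)})\,g_L(Y_{(k)})^2\big],$$
where
$$\ell_k(y)=-(\log\beta_k)''(y)=w^2\Big\{\frac{k-1}{(\alpha+wy)^2}+\frac{L-k}{(1-\alpha-wy)^2}\Big\}.$$
On the common support, $\ell_k$ is bounded uniformly in $k$. The variable $Y_{(k)}$ has mean $z_L+o(1)$ and bounded variance. If $|z_L|\to\infty$, it leaves the support in probability, which proves the first claim. If $z_L\to z$, then $\ell_k\to1$ uniformly on the support, and $Y_{(k)}\Rightarrow\mathcal N(z,1)$ by the binomial central limit theorem. This proves the second claim. ∎
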